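# A PTAS for weighted waiting time and for completion costs of polynomial growth on identical parallel machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nonpreemptive scheduling on an arbitrary number of identical parallel machines, where every job pays its own nondecreasing function of its start time. We give a polynomial time approximation scheme for all cost functions that have a fixed growth exponent and satisfy a Hölder condition at time zero. In particular, there is a scheme for the total weighted waiting time of jobs that are all available at time zero. To our knowledge, not even a constant ratio was known for this problem. There is also a scheme, with release dates, for all job-dependent completion costs with a fixed growth exponent. Each of these two results contains the theorem of Skutella and Woeginger on total weighted completion time. On uniformly related machines, by contrast, weighted waiting time is NP-hard to approximate even within a factor exponential in the number of jobs.

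**Key words:** scheduling theory, approximation scheme, waiting time, job-dependent cost functions, network flow

## 1 Introduction

**The problem.** A set $J$ of $n$ jobs is to be processed without preemption on $m\le n$ identical machines, where $m$ is part of the input. Job $j$ has an integer processing time $p_j\ge1$, an integer release date $r_j\ge0$, and a nondecreasing cost function $f_j:[0,\infty)\to[0,\infty)$. A schedule gives it a machine and a start time $S_j\ge r_j$, and it completes at time $C_j=S_j+p_j$. Jobs on the same machine must not overlap. We want to minimize $\sum_j f_j(S_j)$, and we write $\mathrm P\,|\,r_j\,|\sum f_j(S_j)$ for this problem. Cost functions are assumed to take rational values at rational points, computable in polynomial time.

Two special cases are of particular interest. If $r_j=0$ and $f_j(t)=w_jt$, the objective is the *total weighted waiting time* $\sum w_jS_j$. If $f_j(t)=c_j(t+p_j)$, it is a sum $\sum c_j(C_j)$ of job-dependent *completion costs*.

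**Complexity of the problem.** Already $\mathrm P\,|\,|\sum w_jC_j$ is strongly NP-hard (Garey & Johnson 1979), and hence so is $\mathrm P\,|\,|\sum w_jS_j$. Unrestricted cost functions can express a common deadline. It is then NP-hard to decide whether the optimum is zero, so some restriction is needed for any approximation result. We assume that, for a fixed integer $k\ge1$ called the *growth exponent*,

$$f_j(\lambda t)\le\lambda^k f_j(t)\qquad\text{for all }\lambda\ge1,\ t\ge0. \tag{G}$$

Concave functions satisfy (G), and so do polynomials of degree at most $k$ with nonnegative coefficients. We also assume that, for a given number $H\ge1$,

$$f_j(\theta t)\le f_j(0)+H\theta^{1/k}f_j(t)\qquad\text{for all }0\le\theta\le1,\ 0\le t\le p_j. \tag{R}$$

This regularity condition holds with constant $H$ for all convex functions, and for all completion costs $c_j$ that satisfy (G).

**Approximation algorithms.** A *polynomial time approximation scheme* (PTAS) computes, for each fixed $\varepsilon>0$ and in polynomial time, a schedule of cost at most $1+\varepsilon$ times the optimum. The objectives $\sum w_jS_j$ and $\sum w_jC_j$ differ by the constant $\sum w_jp_j$. They have the same optimal schedules, but approximation guarantees carry over only from the first to the second.

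For example, take two machines, two jobs with $p_j=w_j=1$, and a third job with $p_j=w_j=R$ for large $R$. Start the unit jobs at time $0$ and the third job at time $1$. For $\sum w_jC_j$ the ratio of this schedule tends to $1$. Its weighted waiting time is $R$, while the optimum is $1$. A schedule can thus be nearly optimal for completion times and still be arbitrarily bad for the only part of the cost that the scheduler controls.

**Known approximation results.** Kawaguchi & Kyan (1986) showed that list scheduling by nonincreasing $w_j/p_j$ has ratio $\frac12(1+\sqrt2)$ for $\mathrm P\,|\,|\sum w_jC_j$. Skutella & Woeginger (2000) gave a PTAS. It was extended to release dates by Afrati et al. (1999) and to uniformly related machines by Chekuri & Khanna (2001). Epstein & Levin (2014) found faster schemes.

In part of their proof, Skutella & Woeginger remove half of the additive constant and work with $\sum w_j(S_j+\frac12p_j)$. Jäger & Skutella (2018) study $\sum w_j(S_j+\alpha p_j)$ and prove ratio $1+\frac1{2\alpha}$ for list scheduling. For fixed $0<\alpha\le1$ this objective is at least $\alpha\sum w_jC_j$, so the known schemes apply to it. All these guarantees are lost at $\alpha=0$. For that case we know of no earlier constant ratio when $m$ is part of the input.

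For nonlinear costs, the closest schemes concern one machine without release dates. Megow & Verschae (2018) give a PTAS for $\sum w_jc(C_j)$ with a common function $c$. Höhn, Mestre, & Wiese (2018) attain optimal cost for arbitrary $c_j$ on a machine of speed $1+\varepsilon$, which yields a PTAS under (G). On parallel machines, constant ratios are known for $\sum w_jC_j^k$, even if the machines are unrelated (Makarychev & Sviridenko 2018). They are also known for arbitrary $c_j$ if preemption and migration are allowed and there are no release dates (Bansal & Batra 2021).

**Contribution of this paper.** Skutella & Woeginger pointed out how little was understood about the approximability of minsum objectives. We settle it for a broad class of objectives on identical machines. For fixed $k$ and $\varepsilon$, and under (G) and (R), we compute a $(1+\varepsilon)$-approximation for $\mathrm P\,|\,r_j\,|\sum f_j(S_j)$ in time polynomial in the input size and $H$ (Theorem 4.6). This has three consequences.

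- There is a PTAS for $\mathrm P\,|\,|\sum w_jS_j$, and more generally for all convex $f_j$ satisfying (G).
- There is a PTAS for $\mathrm P\,|\,r_j\,|\sum c_j(C_j)$ for all nondecreasing $c_j\ge0$ satisfying (G).
- Under (G) alone, there is a scheme for $\sum f_j(S_j)$ with pseudopolynomial running time.

The degree of our running time depends on $k$ and $\varepsilon$, so the earlier schemes remain faster for $\sum w_jC_j$. Time is always measured from $0$. Measuring it from $r_j$ would lead to flow time, which has no constant ratio unless P = NP (Kellerer, Tautenhahn, & Woeginger 1999). We also show that, unless P = NP, the waiting time result does not extend to related machines (Theorem 5.1).

The new difficulty comes from jobs that are far longer than their start time. Schemes for completion times postpone job $j$ to time $\varepsilon p_j$, which we cannot afford. A job may now take a machine at one time scale and return it at a much later one. In between, very few machines may be available, so that we cannot even afford a rounding error of one machine.

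We handle this with a single network in which both machines and jobs are units of flow. Rounding the flow accounts for the machines exactly. It leaves a job without a place only where many similar jobs can share the cost of the repair. The resulting algorithm is exponential in the number of relevant time scales. We then cut the instance into overlapping pieces with logarithmically many such scales and join their schedules.

Several ingredients come from earlier work. Randomly shifted partitions followed by concatenation are used by Skutella & Woeginger. Geometric rounding and time stretching are from Afrati et al. Guessing patterns on logarithmically many scales and filling them by linear programming is due to Sviridenko & Wiese (2013), and is also used by Höhn et al. Machines appear as paths in arc-flow formulations (Kramer, Dell'Amico, & Iori 2019). Feige, Kulkarni, & Li (2019) join overlapping subinstances for preemptive flow time on one machine.

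**Organization of the paper.** Section 2 collects elementary facts. Section 3 treats few time scales, and Section 4 the general case. Section 5 proves the lower bound for related machines.

## 2 Preliminaries

We take $1/\varepsilon$ to be a power of two that is sufficiently large in terms of $k$. Constants hidden in $O(\cdot)$ depend only on $k$, and those in $O_\varepsilon(\cdot)$ may also depend on $\varepsilon$. It suffices to reach the ratio $1+O(\varepsilon)$. Powers may have negative exponents, and logarithms are binary. A *scale* is an interval $[2^i,2^{i+1})$ with $i\in\mathbb Z$.

Shifting all jobs to the left as far as possible makes the start times integral and does not increase the cost. Hence the optimum value $\mathrm{OPT}$ is attained by an integral schedule. Condition (G) implies

$$f_j(t+\delta)\le\Big(1+2^k\frac{\delta}{t}\Big)f_j(t)\qquad\text{for }t>0,\ 0\le\delta\le t. \tag{1}$$

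**Lemma 2.1.** *If $x_j\le\varepsilon p_j$ for all $j$, then replacing every $S_j$ by $\max\{(1+\varepsilon)S_j,\,x_j\}$ keeps a schedule feasible.*

*Proof.* The new processing interval of $j$ lies in $[(1+\varepsilon)S_j,(1+\varepsilon)C_j]$. □

**Lemma 2.2.**

(a) *A convex $f_j$ satisfies (R) with $H=1$.*

(b) *If $c_j\ge0$ is nondecreasing and satisfies (G), then $f_j(t)=c_j(t+p_j)$ satisfies (G), and it satisfies (R) with $H=2^k$.*

(c) *Let $f_j$ satisfy (G), and replace it on $[0,1]$ by the linear interpolation of $f_j(0)$ and $f_j(1)$. The result satisfies (G), and it satisfies (R) with $H=p_j$.*

*Proof.* (a) Convexity gives $f_j(\theta t)\le f_j(0)+\theta f_j(t)$, and $\theta\le\theta^{1/k}$.

(b) Condition (G) follows from $\lambda t+p_j\le\lambda(t+p_j)$. For $t\le p_j$, inequality (1) gives $f_j(\theta t)\le(1+2^k\theta)c_j(p_j)\le f_j(0)+2^k\theta f_j(t)$.

(c) Condition (G) says that $f_j(t)/t^k$ is nonincreasing, and this holds both on $(0,1]$ and on $[1,\infty)$. If $\theta p_j\ge1$, then (R) follows from monotonicity. Otherwise $\theta t<1$, and
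$$f_j(\theta t)-f_j(0)=\theta t\,(f_j(1)-f_j(0))\le\theta\max\{1,t\}f_j(t)\le\theta p_jf_j(t).\qquad\square$$

## 3 The approximation scheme for few time scales

This section uses only (G). Every job comes with a *window* $[e_j,d_j]$, where $e_j>0$ and $e_j\ge r_j$. We are also given a finite set $\mathcal S$ of scales. A schedule is *admissible* if, for every job $j$,

- $S_j\in[e_j,d_j]$, and
- $S_j$ lies in a scale of $\mathcal S$, or $S_j<\varepsilon p_j/2$.

We want to compete with the best admissible schedule while exceeding the windows by at most a constant factor.

### 3.1 A network of machines and jobs

Round $p_j$ up to a power $q_j$ of $1+\varepsilon$, called the *size* of $j$. The schedules that we construct are feasible for these sizes. The *grid* consists of the powers of $1+\varepsilon^5$ in a range that covers all times mentioned below. Polynomially many points suffice. We write $t^\uparrow$ for the least grid point that is at least $t$.

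A grid point $t$ is *usable* if $t$ or $t/2$ lies in a scale of $\mathcal S$. Job $j$ *accepts* $t$ if $e_j\le t\le2d_j$. A machine can begin three kinds of *items* at a grid point $t$.

- If $t$ is usable, a *slot* holds one job of a prescribed size $q\in[\varepsilon^4t/2,\ t/\varepsilon]$. It ends at $(t+q)^\uparrow$.
- If $t$ is usable, a *bin* has capacity $\varepsilon^2t$ and holds jobs of size at most $\varepsilon^4t$. It ends at $(t+\varepsilon^2t)^\uparrow$.
- A *long item* holds one job of size $q>t/\varepsilon$. It ends at $((1+\varepsilon)q)^\uparrow$, which is later than $t+q$.

The end of a long item does not depend on its beginning. This allows us to separate the taking of a machine from its return.

The network has a node for each grid point, each size, and each job. The first grid point has supply $m$ and the last has demand $m$. The supply of size node $q$ is the number of jobs of size $q$. Every job has demand $1$. The arcs are as follows.

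1. An *idle arc* joins each grid point to the next.
2. Each possible slot or bin gives an arc $a$ from its beginning $t_a$ to its end. Its flow is denoted by $x_a$.
3. For each such $a$ and each size $q$ that it may hold, there is an auxiliary node $[a,q]$. An arc with flow $v_{a,q}$ leads from $q$ to $[a,q]$. An arc of cost $f_j(t_a)$ leads from $[a,q]$ to every job $j$ of size $q$ that accepts $t_a$.
4. A *long arc* of cost $f_j(t)$ leads from grid point $t$ to job $j$ whenever $j$ accepts $t$ and $q_j>t/\varepsilon$.
5. A *return arc* leads from each size node $q$ to the grid point $((1+\varepsilon)q)^\uparrow$.

All other costs are zero, and there are no capacities. We impose the side constraints

$$v_{a,q}\le x_a\quad\text{for slot arcs }a,\qquad\qquad\sum_q q\,v_{a,q}\le\varepsilon^2t_a\,x_a\quad\text{for bin arcs }a. \tag{2}$$

**Lemma 3.1.** *An admissible schedule of cost $Z$ yields a flow of cost at most $(1+O(\varepsilon))Z$ that satisfies (2) and in which all $x_a$ are integers.*

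*Proof.* Multiply the start times $S_j$ by $1+\varepsilon$. This stretched schedule is feasible for the sizes $q_j$. Consider one machine. For each power $y$ of $1+\varepsilon$, let *batch* $y$ consist of its jobs whose stretched start time lies in $[y/(1+\varepsilon),y)$. A job of batch $y$ is *small* if $q_j\le\varepsilon^4y$.

We turn the nonempty batches into items, in increasing order of $y$. An item of batch $y$ begins at $y^\uparrow$ or at the end of the preceding item, whichever is later. First we create bins until their total capacity reaches the total size of the small jobs of the batch. Then we take the other jobs in their original order. A job that begins at $t$ receives a long item if $q_j>t/\varepsilon$, and a slot otherwise.

We claim that every item of batch $y$ begins at a time $t\le(1+9\varepsilon)y$. Consider an item $I$ of batch $y$, and suppose that the claim holds for all earlier items. An earlier slot of size $q$ then begins by time $2q/\varepsilon^4$. It follows that the length of every earlier item is at most $1+3\varepsilon$ times the size of its job, or times its capacity if it is a bin. Also, the bins created so far for a batch $y''$ exceed the total size of its small jobs by at most $2\varepsilon^2y''$. These excesses sum to at most $4\varepsilon y$.

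Among the items up to and including $I$, let $I'$ be the last that begins at $(y')^\uparrow$, where $y'$ is its batch. There is no gap between the items from $I'$ to $I$. In the stretched schedule, the following jobs all run within $[y'/(1+\varepsilon),(1+\varepsilon^4)y]$: those of the batches in $[y',y)$, the small jobs of batch $y$, and the other jobs of batch $y$ whose items precede $I$. Therefore

$$t\le(1+\varepsilon^5)y'+(1+3\varepsilon)\Big((1+\varepsilon^4)y-\frac{y'}{1+\varepsilon}+4\varepsilon y\Big)\le(1+3\varepsilon)(1+5\varepsilon)y\le(1+9\varepsilon)y .$$

This proves the claim.

If a job $j$ and an item beginning at $t$ belong to the same batch, we thus have $S_j\le t\le(1+12\varepsilon)S_j\le2S_j$. So $j$ accepts $t$. A job with $S_j<\varepsilon p_j/2$ is not small and receives a long item. By admissibility, all slots and bins therefore begin at usable points. Their size restrictions hold because $y\le t\le2y$.

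Divide each small job among the bins of its batch in proportion to their capacities. Route the jobs in slots and bins from their size nodes through the corresponding auxiliary nodes. Route one unit per machine along its slots and bins, using idle arcs in the gaps. For a long item, put one unit on its long arc and one unit on its return arc. This gives the required flow, and (G) bounds its cost. □

### 3.2 Rounding the flow

Let $L:=(2/\varepsilon)^{k+1}$. For each slot arc and each bin arc $a$, we guess either the value $x_a\in\{0,\dots,L-1\}$ or that $x_a\ge L$. There are $O_\varepsilon(|\mathcal S|)$ such arcs, and hence $2^{O_\varepsilon(|\mathcal S|)}$ guesses.

For each guess, we find by linear programming a cheapest fractional flow that satisfies (2) and agrees with the guess. If all these programs are infeasible, we report failure. Otherwise we keep the cheapest flow found and denote its cost by $F$. By Lemma 3.1, $F\le(1+O(\varepsilon))Z$ whenever an admissible schedule of cost $Z$ exists.

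Now we drop (2). By the integrality of minimum cost flows, we can round the flow on every arc up or down and obtain an integral flow of cost at most $F$. Denote its values by $\hat x_a$ and $\hat v_{a,q}$.

Every job now receives its unit through a single arc. This assigns it to a slot arc, a bin arc, or a long arc, and to the grid point $t(j)$ at which that arc begins. We have $\sum_jf_j(t(j))\le F$.

Call a slot arc *overfull* if $\hat v_{a,q}>\hat x_a$. By (2) this requires $x_a$ to be fractional. So an overfull arc has $\hat x_a\ge L$ and $\hat v_{a,q}=\hat x_a+1$. From each overfull arc we set aside one *surplus* job, namely one with the least value $f_j(t_a)$.

**Lemma 3.2.** *The jobs that are not surplus can be scheduled in polynomial time with $t(j)\le S_j\le(1+6\varepsilon)t(j)$. The remaining jobs of each overfull arc lie on distinct machines.*

*Proof.* By flow conservation, the flow on the return arc of $q$ equals the number of jobs of size $q$ that are assigned to long arcs. Replace each used long arc $(t,j)$, together with one unit on the return arc of $q_j$, by an arc from $t$ to $((1+\varepsilon)q_j)^\uparrow$. On the grid points we obtain an integral flow of value $m$ whose arcs all point forward in time. Decompose it into $m$ paths, one for each machine. There are enough slots for the remaining jobs of each slot arc, and a path uses each arc at most once.

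Consider a bin arc $a$ that has jobs assigned to it. Then $x_a>0$, so the guess ensures $\hat x_a\ge1$ and $x_a\le(1+\varepsilon)\hat x_a$. Rounding adds at most one job of each size, and the powers of $1+\varepsilon$ up to $\varepsilon^4t_a$ sum to at most $2\varepsilon^3t_a$. The assigned jobs therefore have total size at most $(1+3\varepsilon)\varepsilon^2t_a\hat x_a$. Put them one at a time into a least loaded one of the $\hat x_a$ bins. No bin receives more than $(1+4\varepsilon)\varepsilon^2t_a$.

After the beginnings and ends of all items are multiplied by $1+4\varepsilon$, every item can hold its jobs. Job $j$ then starts by time $(1+4\varepsilon)(1+\varepsilon^2)t(j)\le(1+6\varepsilon)t(j)$. □

### 3.3 Proving near optimality

**Lemma 3.3.** *The surplus jobs can be inserted in polynomial time so that the total cost is at most $(1+O(\varepsilon))F$ and every job $j$ starts in $[t(j),\,2t(j)/\varepsilon]$.*

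*Proof.* Let $S_j$ denote the start times from Lemma 3.2. Let $a$ be an overfull arc for size $q_a$. Its remaining jobs lie on at least $L$ machines. For each such machine $i$, let $W_{a,i}$ be the sum of $f_j(S_j)/S_j$ over the jobs that follow the job of $a$ on machine $i$.

Choose $i$ with $W_{a,i}$ minimal. Insert the surplus job directly behind the job of $a$ on that machine, and postpone the later jobs there by $q_a$. All these choices are made with respect to the times $S_j$.

Let $\delta_j$ be the total delay of a job $j$ that is not surplus. The jobs of overfull arcs that precede $j$ on its machine have total size at most $S_j$. This gives $\delta_j\le S_j$, and it also gives $\sum_a\sum_iq_aW_{a,i}\le\sum_jf_j(S_j)$. By (1), the delays cost at most

$$2^k\sum_j\delta_j\frac{f_j(S_j)}{S_j}=2^k\sum_aq_a\min_iW_{a,i}\le\frac{2^k}{L}\sum_a\sum_iq_aW_{a,i}\le\varepsilon\sum_jf_j(S_j).$$

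Every job that is not surplus now starts by time $4t(j)$. The surplus job of $a$ starts by time $4t_a+q_a\le2t_a/\varepsilon$. At time $t_a$ it was the cheapest of more than $L$ jobs. By (G), all surplus jobs together cost at most $(2/\varepsilon)^kF/L\le\varepsilon F$. □

Since every job $j$ accepts $t(j)$, we have proved the following.

**Theorem 3.4.** *Assume (G). There is an algorithm, with running time $2^{O_\varepsilon(|\mathcal S|)}$ times a polynomial in the input size, that either fails or returns a schedule with $e_j\le S_j\le4d_j/\varepsilon$ for all $j$. If an admissible schedule of cost $Z$ exists, it returns such a schedule of cost at most $(1+O(\varepsilon))Z$.*

## 4 The polynomial time approximation scheme

We now assume (G) and (R). By (G), $f_j(1)=0$ implies that $f_j$ vanishes identically. So $\mathrm{OPT}=0$ exactly if the jobs with $f_j(1)>0$ can all start at time $0$ at no cost, and this case is easy to recognize and solve.

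Otherwise $\mathrm{OPT}$ is at least the smallest positive number among the values $f_j(0)$ and $f_j(1)$. It is at most $\sum_jf_j(\max_ir_i+\sum_ip_i)$. Trying polynomially many powers of two, we may assume that we know a number $Z$ with
$$\mathrm{OPT}\le Z\le2\,\mathrm{OPT}.$$
A trial value is discarded if some $f_j(0)$ exceeds it, if one of the windows below is empty, or if a call to Theorem 3.4 fails.

### 4.1 Structural insights

Let $\theta$ be the largest power of two not exceeding $(\varepsilon/(2Hn))^k$. Let $u_j$ be the largest power of two with $u_j\le p_j$ and $f_j(u_j)\le2Z$. Condition (R) with $t=1$ shows that $u_j$ exists and has polynomial encoding length. Again by (R),

$$f_j(\theta u_j)\le f_j(0)+\varepsilon Z/n. \tag{3}$$

Call $j$ *urgent* if $2u_j\le p_j$. In a schedule of cost at most $2Z$, an urgent job starts before time $2u_j$.

Call a time $t$ *blocked* if at least $m$ jobs satisfy $2u_j\le t<p_j$, and *free* otherwise. In a schedule of cost at most $2Z$, these jobs have $S_j<t<C_j$. So in such a schedule every job starts at a free time. A scale is *free* if it contains a free time.

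The blocked times form a finite union of intervals that are closed on the left and open on the right. For a job that is not urgent, we can therefore define $t_j$ as the first free time at or after $b_j:=2\theta^{-2}\max\{r_j,p_j\}$. We use the windows given by

$$e_j:=\max\{r_j,\theta u_j\},\qquad d_j:=\begin{cases}2u_j&\text{if $j$ is urgent,}\\4t_j&\text{otherwise.}\end{cases}$$

**Lemma 4.1.** *There is a schedule $S^*$ of cost $Z^*\le(1+O(\varepsilon))\mathrm{OPT}$ in which every job starts at a free time in its window.*

*Proof.* Apply Lemma 2.1 with $x_j=\theta u_j$ to an optimal schedule. The resulting schedule $S$ has $S_j\ge e_j$. By (3), its cost is at most $(1+\varepsilon)^k\mathrm{OPT}+\varepsilon Z$.

Let $t>0$ be free. We claim that on some machine, some time in $[\theta t/2,2t]$ is not interior to a processing interval. Otherwise every machine has a single job $j$ with $S_j<\theta t/2$ and $C_j>2t$. These $m$ jobs satisfy $2u_j<t<p_j$, so $t$ would be blocked.

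For every job $j$ that is not urgent and has $S_j>2t_j$, choose such a machine and such a time $z_j$ for $t=t_j$. Then
$$\max\{r_j,p_j\}/\theta\le z_j\le2t_j<S_j.$$
Remove all these jobs. Insert each of them at its time $z_j$ on the chosen machine, postponing the later jobs there by $p_j$.

Since $p_j\le\theta z_j$, a job placed at time $t$ is postponed by at most $n\theta t\le\varepsilon t$ in total. The cost therefore grows by a factor of at most $(1+\varepsilon)^k$. No job starts before $e_j$, and jobs that are not urgent start by $d_j$. The final cost is at most $2Z$. Hence urgent jobs also start by $d_j$, and all start times are free. □

A window may span many scales, but few of them are free. Put
$$K:=\log\frac{512}{\varepsilon\theta^3}=O_\varepsilon(\log(2nH)).$$
Let $T_1$ be the largest power of two not exceeding $\min_je_j$. For $g\ge1$, let $T_{g+1}$ be the least power of two such that $[T_g,T_{g+1})$ contains $K$ free scales. For $g\le0$, put $T_g:=2^{-K}T_{g+1}$. For every integer $g$, the interval $[T_g,T_{g+1})$ contains at most $K$ free scales, and

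$$T_{g+1}\ge2^KT_g\ge512\,T_g/\varepsilon. \tag{4}$$

*Group* $g$ consists of the jobs with $T_g\le e_j<T_{g+1}$. The groups $g\le0$ are empty.

**Lemma 4.2.** *Every job $j$ of group $g$ satisfies $[e_j,\,4d_j/\varepsilon]\subseteq[T_g,T_{g+2})$.*

*Proof.* It suffices to show that the interval on the left meets fewer than $K$ free scales, because it then cannot contain $[T_{g+1},T_{g+2})$.

For an urgent job, its endpoints have ratio at most $8/(\varepsilon\theta)$, and the bound follows. For any other job, the part $[e_j,b_j]$ has ratio at most $4/\theta^3$, the part $[b_j,t_j)$ is blocked, and the remaining part has ratio $16/\varepsilon$. So at most $\log(4/\theta^3)+\log(16/\varepsilon)+2=K-1$ free scales are met. □

### 4.2 The randomized approximation scheme

**The partitioning step.** Let $M:=20^k$ and $N:=8M/\varepsilon$. Choose a residue modulo $N$ uniformly at random, and call the integers with this residue *cuts*. A job is a *border job* if its group is one of $h-1,h,h+1,h+2$ for some cut $h$. Each job is a border job with probability $4/N$.

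For each cut $h$ we form a *piece* $P_h$ with two kinds of jobs.

- Its *own* jobs are those of groups $h-1,\dots,h+N+1$. Their cost function is $Mf_j$ if they are border jobs, and $f_j$ otherwise.
- Its *old* jobs are those of groups at most $h-2$ with $p_j>T_h$. Their cost function is zero.

A job is an own job of one or two pieces, and of two only if it is a border job. We begin with the largest cut $h\le-1$ and stop once all groups have been passed. This gives polynomially many pieces.

**Computing partial schedules.** Apply Theorem 3.4 to each piece $P_h$, with the windows above and with $\mathcal S$ the set of free scales in $[T_{h-1},T_{h+N+3})$. Since $|\mathcal S|\le(N+4)K$, this takes time polynomial in the input size and $H$. Let $S^h$ be the resulting schedule, and let $Z_h$ be its cost in $P_h$. By Lemma 4.2,

$$T_g\le S^h_j<T_{g+2}\qquad\text{for every job $j$ of $P_h$ that belongs to group }g. \tag{5}$$

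**The concatenation step.** Fix a cut $h$, and write $S^-:=S^{h-N}$ and $S^+:=S^h$. The jobs of groups $h-1,h,h+1$ are own jobs of both pieces. Such a job is *early* if $S^-_j<T_h$, *late* if $S^+_j\ge T_{h+2}$, and a *middle job* of the cut otherwise. By (5), early jobs belong to group $h-1$ and late jobs to group $h+1$.

Let $R_h$ be the set of own jobs of $P_h$ with $T_{h+2}\le S^h_j<T_{h+N}$. It consists of the late jobs of cut $h$, the groups $h+2,\dots,h+N-2$, and the early jobs of cut $h+N$. So the sets $R_h$ and the sets of middle jobs together partition $J$.

The *guide* of a middle job is $S^-$ if its group is at most $h$, and $S^+$ otherwise. Let $\tilde S_j$ and $\tilde C_j$ be its start and completion time in its guide, and put

$$z_j:=\min\big\{\max\{S^-_j,S^+_j\},\ \tilde C_j,\ T_{h+2}\big\}.$$

A middle job is neither early nor late, so (5) gives

$$T_h\le\tilde S_j\le z_j\le\min\{\tilde C_j,T_{h+2}\}. \tag{6}$$

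The middle jobs are handled in *phases*, one for each power of two $\tau$ with $T_h\le\tau<T_{h+2}$. Phase $\tau$ takes the jobs with $\tau\le z_j<2\tau$. The last phase also takes those with $z_j=T_{h+2}$. A job of phase $\tau$ is *short* if $p_j\le2\tau$. The final start times are as follows.

1. A short job of phase $\tau$ with guide $S^-$ starts at $12\tau+S^-_j$.
2. A short job of phase $\tau$ with guide $S^+$ starts at $16\tau+S^+_j$.
3. Every other job of phase $\tau$ starts at $20\tau$.
4. A job of $R_h$ starts at $10T_{h+2}+S^h_j$.

We handle the phases of cut $h$ in increasing order, then $R_h$, and then move on to cut $h+N$. The machines are assigned in the proof of Lemma 4.4.

### 4.3 The analysis of the randomized approximation scheme

The schedules $S^-$ and $S^+$ may disagree about which jobs occupy the machines for a long time. The times $z_j$ make such a job wait until both schedules have started it, or until $S^-$ is no longer needed.

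To state this precisely, fix a cut $h$ and a power of two $\tau\in[T_h,T_{h+2}]$. Let $A(\tau)$ be the set of all jobs with $p_j>\tau$ that are handled before phase $\tau$, including those from earlier cuts. For $\tau=T_{h+2}$, read this as "handled before $R_h$".

**Lemma 4.3.** *Every $j\in A(\tau)$ belongs to both $P_{h-N}$ and $P_h$. If $\tau<T_{h+2}$, then $S^-_j<\tau$. If $\tau\ge T_{h+1}$, then $S^+_j<\tau$. In particular, $|A(\tau)|\le m$.*

*Proof.* The group of $j$ is at most $h+1$, and $p_j>T_h$. So $j$ is an own or an old job in each of the two pieces.

If $j$ is not a middle job of cut $h$, then it is early or its group is at most $h-2$. In both cases $S^-_j<T_h$ and $S^+_j<T_{h+1}$, by (5).

Now let $j$ be a middle job. If $\tau=T_{h+2}$, then $S^+_j<\tau$ because $j$ is not late. If $\tau<T_{h+2}$, then $z_j<\tau<p_j\le\tilde C_j$. The minimum that defines $z_j$ is then attained by its first term, so $S^-_j<\tau$ and $S^+_j<\tau$.

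Finally, in at least one of the two schedules, all jobs of $A(\tau)$ start before $\tau$ and end after $\tau$. Hence there are at most $m$ of them. □

**Lemma 4.4.** *The concatenation step yields a feasible schedule.*

*Proof.* By (6), no job starts earlier than in its guide, or earlier than in $S^h$ if it lies in $R_h$. So release dates are respected.

We assign machines in the order in which the jobs are handled. We maintain the invariant that all jobs handled before phase $\tau$ start by time $10\tau$. At the first cut there are no such jobs.

Consider phase $\tau$. At time $12\tau$, the only earlier jobs that can still be running are those of $A':=\{j\in A(\tau):p_j>2\tau\}$. So at least $m-|A'|$ machines are vacant.

By Lemma 4.3, the jobs of $A'$ start before $\tau$ and end after $2\tau$ in $S^-$. By (6), a short job with guide $S^-$ has a closed processing interval in $S^-$ that contains $z_j\in[\tau,2\tau]$. It therefore shares no machine with a job of $A'$ in $S^-$, and it ends there by time $4\tau$. These short jobs thus use at most $m-|A'|$ machines of $S^-$. We copy their placement to vacant machines, within $[12\tau,16\tau]$.

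Jobs with guide $S^+$ have $z_j\ge T_{h+1}$, so they occur only if $\tau\ge T_{h+1}$. In that case Lemma 4.3 applies to $S^+$ as well, and the same argument places the short ones within $[16\tau,20\tau]$.

The other jobs of the phase form, together with $A'$, the set $A(2\tau)$. This set has at most $m$ elements, so they all find a vacant machine at time $20\tau$. The invariant now holds for $2\tau$.

It remains to place $R_h$. Put $T:=T_{h+2}$. All earlier jobs start by time $10T$, and no job of $R_h$ starts before $11T$. A job $j$ that is still running at time $11T$ lies in $A(T)$. By Lemma 4.3 it is running at time $T$ in $S^+$, so distinct such jobs lie on distinct machines of $S^+$.

Rename the machines of $S^+$ so that each of these jobs lies on its actual machine. Such a job ends by time $10T+p_j\le10T+S^+_j+p_j$. Hence the jobs of $R_h$ can keep their machines from $S^+$, with delay $10T$. They all start before $T_{h+N}+10T\le10T_{h+N}$, which is the invariant for the next cut. □

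**Lemma 4.5.** *The expected cost of the concatenated schedule is at most $(1+O(\varepsilon))\mathrm{OPT}$.*

*Proof.* A middle job of phase $\tau$ starts by time $20\tau\le20\max\{S^-_j,S^+_j\}$. It therefore costs at most $Mf_j(S^-_j)+Mf_j(S^+_j)$, which is what it pays in its two pieces.

A job of $R_h$ starts by time $11S^h_j$. If it is a border job, it costs at most $Mf_j(S^h_j)$. Otherwise its group is at least $h+3$, and by (4) and (5) it starts by time $(1+\varepsilon)S^h_j$. So the total cost is at most $(1+\varepsilon)^k\sum_hZ_h$.

The restriction of $S^*$ to $P_h$ is admissible. Indeed, by Lemmas 4.1 and 4.2, all its jobs start in their windows, at free times before $T_{h+N+3}$. Only an old job can start before $T_{h-1}$, and it then satisfies $S^*_j<\varepsilon T_h/2<\varepsilon p_j/2$ by (4). Theorem 3.4 now gives

$$\sum_hZ_h\le(1+O(\varepsilon))\Big(Z^*+2M\sum_{j\text{ border}}f_j(S^*_j)\Big).$$

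The second term in the parentheses has expectation $8MZ^*/N=\varepsilon Z^*$. Lemma 4.1 completes the proof. □

### 4.4 The deterministic approximation scheme

The residue modulo $N$ is the only random choice. We try all $N$ residues for all trial values of $Z$ and keep the cheapest schedule.

**Theorem 4.6.** *Fix $k$ and $\varepsilon>0$. For instances of $\mathrm P\,|\,r_j\,|\sum f_j(S_j)$ that satisfy (G) and (R), a schedule of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be computed deterministically in time polynomial in the input size and $H$.*

**Corollary 4.7.** *Fix $k$.*

(a) *There is a PTAS for $\mathrm P\,|\,r_j\,|\sum f_j(S_j)$ with convex $f_j$ satisfying (G). In particular, there is one for $\mathrm P\,|\,|\sum w_jS_j$ and for $\mathrm P\,|\,|\sum w_jS_j^k$.*

(b) *There is a PTAS for $\mathrm P\,|\,r_j\,|\sum c_j(C_j)$ with nondecreasing $c_j\ge0$ satisfying (G).*

(c) *Under (G) alone, and for fixed $\varepsilon$, a $(1+\varepsilon)$-approximation for $\mathrm P\,|\,r_j\,|\sum f_j(S_j)$ can be computed in time polynomial in the input size and $\max_jp_j$.*

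*Proof.* Combine Theorem 4.6 with Lemma 2.2. In (c), shift the resulting schedule to the left. The interpolation changes no cost at an integral time. □

We leave open whether the running time in (c) can be made polynomial.

## 5 Uniformly related machines

On uniformly related machines, job $j$ takes time $p_j/s_i$ on a machine of speed $s_i$. Weighted completion time still has a PTAS in this model (Chekuri & Khanna 2001). Weighted waiting time behaves very differently.

**Theorem 5.1.** *Let $c$ be a fixed positive integer. Unless P = NP, no polynomial time algorithm for $\mathrm Q\,|\,|\sum w_jS_j$, with numbers encoded in binary, has ratio $2^{n^c}$.*

*Proof.* We reduce from Numerical 3-Dimensional Matching, which is strongly NP-complete (Garey & Johnson 1979, problem SP16). The input consists of positive integers $\alpha_i,\beta_i,\gamma_i$, $1\le i\le m$, with total sum $mB$. The question is whether there are permutations $\pi,\sigma$ with $\alpha_i+\beta_{\pi(i)}+\gamma_{\sigma(i)}=B$ for all $i$. We may assume that the integer $B$ is polynomially bounded in $m$.

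Put $n:=2m$ and $R:=(m+1)2^{n^c}$. Machine $i$ has speed $R^{-\alpha_i}$. For each $i$ there is a *front job* with processing time $R^{\beta_i}$ and weight $R^{B+1}$, and a *back job* with processing time $R^{B+1}$ and weight $R^{\gamma_i}$. All numbers have polynomial encoding length.

If the permutations exist, let machine $i$ process front job $\pi(i)$ and then back job $\sigma(i)$. This costs $mR^B$.

Conversely, consider a schedule of cost less than $R^{B+1}$. All durations and weights are at least $1$. So no front job has a predecessor on its machine, and no back job has a successor. Every machine $i$ therefore processes one front job $\pi(i)$ followed by one back job $\sigma(i)$. It contributes at least $R^{\alpha_i+\beta_{\pi(i)}+\gamma_{\sigma(i)}}$ to the cost. Each of these exponents is at most $B$, and they sum to $mB$. Hence they all equal $B$.

Since $2^{n^c}mR^B<R^{B+1}$, an algorithm with ratio $2^{n^c}$ would decide the matching problem. □
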